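# The biobjective multiarmed bandit: the price of ranking the arms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether approximate lexicographic optimal arms can be learned by ranking, that is, by giving each arm an index computed from its own rewards. With $K$ arms and $T$ rounds, we show that the best such policy has $\epsilon$ lexicographic regret of order $\min\{\sqrt{KT}/\epsilon,\,K^{1/4}T^{3/4}\}$. This is polynomially worse than the regret of Tekin's algorithm ALEX. The loss disappears in expectation if the arms share one random number. We determine the minimax regret for every number of shared random bits, up to a logarithmic factor, and show that no number of bits recovers the high probability guarantee of ALEX. Ranking also has a price for unrestricted learners: a priority list that is $\epsilon$ accurate in both objectives costs $\tilde\Theta(K/\epsilon^3)$ samples when $K\ge1/\epsilon$, although $\tilde O(K/\epsilon^2)$ samples suffice to choose well from every subset of arms.

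**Key words:** Multiarmed bandit, lexicographic optimality, index policies, common randomness, lower bounds

## 1. Introduction

Many solutions of the multiarmed bandit (MAB) rank the arms. Each arm carries an index that changes only when that arm is selected, and the largest index wins. The Gittins rule [2], UCB($\delta$) [3] and the minimax optimal policy MOSS [4] have this form.

Tekin [1] introduced a biobjective MAB in which the learner may give up $\epsilon$ in the first objective but must match the lexicographic optimal arm in the second. His algorithm ALEX has regret $\tilde O(\sqrt{KT}+K/\epsilon^2)$. It does not rank the arms: it finds a leader, and then screens the other arms against the leader's confidence interval. The paper presents this as a basic departure from scalar algorithms. We ask whether the departure is necessary.

If the expected rewards were known, sorting them would solve the problem. We show that under noise every index fails to match ALEX, even a discontinuous one that uses the whole history of its arm, unless the indices share randomness. Suppose that they share a random seed with $M$ possible values. Up to a logarithmic factor, the minimax expected regret of index policies is

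$$\sqrt{KT}\Big(1+\frac1{M\epsilon}\Big)\ \text{ for }\epsilon\ge (K/T)^{1/4},\qquad K^{1/3}T^{2/3}+\frac{K^{1/4}T^{3/4}}{\sqrt M}\ \text{ for }\epsilon=0 .$$

In the first regime, each shared bit halves the leading term until about $\log_2(1/\epsilon)$ bits have been used. Theorem 3 also covers the intermediate tolerances. We obtain three further results.

- At confidence $1-\delta$, the term $K/\epsilon^2$ of ALEX becomes $\min\{K/(\delta\epsilon^2),\sqrt{KT}/\epsilon\}$ for index policies, even with an unlimited seed (Theorem 1 and Corollary 1).
- With $d$ objectives and no seed, the optimal regret exponent of index policies is $1-1/(2d)$, whereas unrestricted policies attain $2/3$ (Theorem 4).
- For arbitrary learners, we determine the sample complexity of a priority list up to logarithmic factors (Theorem 5).

## 2. Related work

Lexicographic objectives were studied in a contextual MAB in [5]. Hüyük and Tekin [6] proved that the optimal exponent of the priority-based regret is $2/3$. Xue et al. [7, 8] obtain $\sqrt T$ regret when a bound on the trade-off between objectives is known. Scalarized indices appear in [9], and [8] compares upper bounds for a linear scalarization and a filtering method. To our knowledge, no earlier lexicographic lower bound separates all index policies from general ones.

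The closest work on the limits of indices is by Gore and Kalyanakrishnan [10]. For scalar rewards, they show that optimal logarithmic regret is out of reach when idle arms keep their indices and no global information is used. Knowledge of the horizon removes that obstacle. Our indices may use the horizon, and the loss we prove is polynomial.

Several tools are borrowed. The hard instances adapt Tversky's intransitive cycles for lexicographic choice with limited discrimination [11]. The running minimum of an index is Weber's prevailing charge [12]. Shifted grids come from approximation algorithms [13] and are also used in replicable learning [14]. Encoding priorities by small weights is classical.

## 3. Problem formulation

### 3.1. System model

There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $a$ produces i.i.d. reward vectors with unknown mean $(x_a,y_a)\in[0,1]^2$, independently of the other arms. Each coordinate of the noise is 1-sub-Gaussian. The arm selected in round $t$ is $a(t)$, and $N_a(t)$ counts the selections of $a$ before round $t$. All lower bounds use Gaussian noise with identity covariance. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.

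### 3.2. Index policies

An *index policy* first draws a common seed $\omega$ and a private random variable $\xi_a$ for each arm. These are independent of each other and of the rewards. The index $I_a(n)\in[-\infty,\infty]$ is any measurable function of $\omega$, $\xi_a$ and the first $n$ reward vectors of arm $a$. The function may depend on $a$, $n$, $K$, $T$, the tolerance and the confidence level. In round $t$, the policy selects the arm with the largest $I_a(N_a(t))$, breaking ties by a fixed order of the arms.

Let $\Pi_M$ be the class of index policies whose seed takes at most $M$ values. Thus $M=1$ means no common randomness, and $M=\infty$ allows any seed. The class $\Pi_1$ contains UCB($\delta$) and MOSS combined with any scalarization, linear or not. Policies that refresh the indices of idle arms, such as Thompson sampling, are outside this definition; see Remark 1.

### 3.3. Regret definition

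Let $a_*$ be an arm whose mean $(x_*,y_*)$ is lexicographically largest, and put $g_a=[y_*-y_a]_+$. The $\epsilon$ lexicographic regret of [1] has the components

$$\mathrm{Reg}^1_\epsilon(T)=\sum_{t=1}^T[x_*-x_{a(t)}-\epsilon]_+,\qquad \mathrm{Reg}^2(T)=\sum_{t=1}^T g_{a(t)} .$$

We allow $\epsilon=0$ and study

$$R_M(\epsilon)=\inf_{\Pi_M}\ \sup_{\text{instances}}\ \max\{\mathrm E[\mathrm{Reg}^1_\epsilon(T)],\ \mathrm E[\mathrm{Reg}^2(T)]\}.$$

## 4. The learning algorithm

Our policy, STRIP, cuts the plane of mean rewards into tilted strips with a random offset. It ranks the arms first by strip and then by objective 2. For a width $w\in(0,1/2]$ and $\delta\in(0,1)$, define

$$z_a=x_a+wy_a,\qquad S(z)=\lfloor z/w+\omega\rfloor,\qquad \Lambda=\log\frac{4KT}{\delta},\qquad c(n)=\sqrt{\frac{2\Lambda}n}.$$

Let $\hat x_a,\hat y_a$ be the sample means, and let $\mathrm{clip}$ be the projection onto $[0,1]$.

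**Algorithm 1** STRIP

1. Input: $w,\delta,M,T$.
2. Draw $\omega$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$, or from $[0,1)$ if $M=\infty$.
3. Set $I_a=\infty$ for all arms.
4. In each round, select the arm $a$ with the largest index and update its count $N_a$ and sample means. Then set
$$u_a=\hat y_a+c(N_a),\qquad v_a=\hat x_a+c(N_a)+wu_a,\qquad I_a=S(v_a)+\tfrac12\,\mathrm{clip}(u_a).$$

Because of the tilt, an estimation error $c$ can lift an arm above the strip of $a_*$ only if its gap $g_a$ is $O(c/w)$. With a uniform offset, a boundary is close enough for this to happen only with probability $O(c/w)$. The expected damage is therefore quadratic in $c$.

## 5. Regret analysis

We first analyze STRIP, then prove a lower bound for all index policies, and finally combine the two.

### 5.1. Upper bounds

Let $G$ be the event that, for every arm and every $n\le T$, both sample means of the first $n$ rewards are within $c(n)$ of their expectations.

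**Lemma 1** *$\Pr(G)\ge1-\delta$. On $G$, every arm with $N_a\ge1$ satisfies $y_a\le u_a\le y_a+2c(N_a)$ and $z_a\le v_a\le z_a+3c(N_a)$.*

**Proof** Each of the $2KT$ conditions fails with probability at most $2e^{-\Lambda}$. The last inequality uses $2(1+w)\le3$. □

Put $z_*=z_{a_*}$. The scaled distance from $z_*$ to the next boundary above it is
$$D=S(z_*)+1-(z_*/w+\omega)\in(0,1].$$

**Lemma 2** *On $G$, let $t>K$, $a=a(t)$ and $c=c(N_a(t))$. Then $x_*-x_a\le2w+3c$. Moreover,*
$$g_a\le 2c\qquad\text{or}\qquad w(D+g_a)\le3c. \tag{1}$$

**Proof** Every arm has been selected by round $K$. The second term of the index lies in $[0,1/2]$, so $S(v_a)\ge S(v_{a_*})\ge S(z_*)$. Hence $z_a+3c\ge v_a>z_*-w$. The first claim follows from $x_*-x_a\le z_*-z_a+w$.

For (1), assume $g_a>0$. If $S(v_a)=S(v_{a_*})$, then
$$y_a+2c\ge u_a\ge\mathrm{clip}(u_a)\ge\mathrm{clip}(u_{a_*})\ge y_*.$$
Otherwise $S(v_a)\ge S(z_*)+1$, which gives $z_a+3c\ge z_*+wD$. Since $x_*\ge x_a$, we also have $z_*-z_a\ge wg_a$. □

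**Theorem 1** *Let $B=\sqrt{8\Lambda KT}$. On $G$, STRIP satisfies*
$$\mathrm{Reg}^1_\epsilon(T)\le[2w-\epsilon]_+T+K+3B. \tag{2}$$
*When $\delta=1/T$,*
$$\mathrm E[\mathrm{Reg}^2(T)]\le K+1+2B+\frac{18K\Lambda}{w^2}+\frac{3B}{Mw}. \tag{3}$$
*When $M=\infty$, with probability at least $1-2\delta$ both (2) and the following bound hold:*
$$\mathrm{Reg}^2(T)\le K+2B+\min\Big\{\frac{3B}w,\ \frac{9K\Lambda}{2\delta w^2}\Big\}. \tag{4}$$

**Proof** By $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality, $\sum_{t>K}c(N_{a(t)}(t))\le B$. Lemma 2 then gives (2).

Rounds satisfying the first alternative of (1) contribute at most $2B$ to $\mathrm{Reg}^2(T)$. In a round satisfying the second, we have both $g_a\le3c/w$ and $1\le N_a(t)\le18\Lambda/(w^2(D+g_a)^2)$. Thus, on $G$,
$$\mathrm{Reg}^2(T)\le K+2B+\min\Big\{\frac{3B}w,\ \frac{18\Lambda}{w^2}\sum_a\frac{g_a}{(D+g_a)^2}\Big\}. \tag{5}$$

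For finite $M$, the variable $D$ is uniform on $\{D_0+k/M:0\le k<M\}$ for some $D_0>0$. Use the first term of the minimum when $k=0$ and the second otherwise. For $g>0$,
$$\frac1M\sum_{k\ge1}\frac g{(k/M+g)^2}\le\int_0^\infty\frac{g\,du}{(u+g)^2}=1.$$
The event $G^c$ contributes at most $T\delta=1$, which proves (3).

For $M=\infty$, $D$ is uniform on $(0,1]$, and the same integral gives (3). Finally, $\Pr(D<\delta)=\delta$ and $g/(D+g)^2\le1/(4D)$, so (5) gives (4). □

### 5.2. Lower bounds

The next two lemmas hold for any number of objectives. We attach the tie-breaking priority of an arm to its index values, so that values of different arms are never equal. Define
$$\ell=\lfloor T/K\rfloor,\qquad L_a(n)=\min_{0\le k<n}I_a(k).$$
These variables are defined from the full reward sequence of the arm, whether or not the policy observes all of it.

**Lemma 3** *Let $1\le n,n'\le\ell$. If $J$ arms $b\ne a$ satisfy $L_b(n)>L_a(n')$, then at least $nJ$ of the $T$ rounds go to arms other than $a$.*

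**Proof** If $a$ is selected fewer than $n'$ times, the other arms receive at least $T-\ell\ge(K-1)\ell\ge nJ$ rounds. Otherwise, $a$ is selected in some round in which its index equals $L_a(n')$. In that round, each of the $J$ arms $b$ has an index below $L_b(n)$, so it has already been selected at least $n$ times. □

Let $\nu(\theta,\theta',a)$ be the Gaussian instance in which arm $a$ has mean $\theta'$ and all other arms have mean $\theta$. Consider a chain that alternates between improvements and changes too small to detect. The following lemma says that an index policy which respects every improvement must favor the end of the chain over its start.

**Lemma 4** *Let $1\le m\le\ell$. Let $\theta_1,\theta_1^+,\dots,\theta_Q,\theta_Q^+$ be mean vectors such that*
$$\sqrt{m-1}\,\|\theta_j^+-\theta_{j+1}\|_2\le1/4\qquad(1\le j<Q). \tag{6}$$
*Every policy in $\Pi_M$ satisfies at least one of the following.*

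*(a) In some $\nu(\theta_Q^+,\theta_1,a)$, the arms other than $a$ receive at least $T/128$ rounds with probability at least $1/64$.*

*(b) In some $\nu(\theta_j,\theta_j^+,a)$, the arms other than $a$ receive at least $mK/64$ rounds with probability at least $1/(64\min\{M,Q\})$.*

**Proof** Give each arm a reward sequence for each mean $\theta$ in the chain, and write $L_a^\theta(n)$ for the resulting running minimum. Let $(A,A')$ be an independent, uniformly random ordered pair of distinct arms. Until Step 3, condition on $\omega$. Variables belonging to different arms are then independent. Define
$$\pi_j=\Pr\big(L_{A'}^{\theta_j}(m)>L_A^{\theta_j^+}(\ell)\big)\quad(1\le j\le Q),\qquad \pi_0=\Pr\big(L_{A'}^{\theta_Q^+}(\ell)>L_A^{\theta_1}(m)\big).$$

*Step 1: a comparison inequality.* Let $X_a$ and $Y_a$ be running minima of arm $a$, and suppose $\Pr(X_A\ge s)\ge3/4$. For every $a$,
$$\sum_{b\ne a}\Pr(X_b\ge s)\ge\frac{3K}4-1\ge\frac{K-1}2.$$
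Different arms are independent and never tie. Therefore
$$\Pr(X_{A'}>Y_A)\ge\tfrac12\Pr(Y_A\le s). \tag{7}$$

*Step 2: some $\pi_j$ is at least $1/16$.* Suppose $\pi_1,\dots,\pi_Q<1/16$. Let $s$ be a lower quartile of $L_A^{\theta_1}(m)$, so that
$$\Pr(L_A^{\theta_1}(m)\ge s)\ge3/4,\qquad\Pr(L_A^{\theta_1}(m)\le s)\ge1/4.$$
Assume inductively that $\Pr(L_A^{\theta_j}(m)\ge s)\ge3/4$. By (7) and $\pi_j<1/16$,
$$\Pr\big(L_A^{\theta_j^+}(\ell)>s\big)>7/8. \tag{8}$$
Running minima are nonincreasing, so (8) also holds with $m$ in place of $\ell$.

The variable $L_a(m)$ depends only on $\xi_a$ and $m-1$ rewards. For $j<Q$, Pinsker's inequality and (6) show that replacing $\theta_j^+$ by $\theta_{j+1}$ changes its law by at most $\frac12\sqrt{m-1}\,\|\theta_j^+-\theta_{j+1}\|_2\le1/8$ in total variation. Hence $\Pr(L_A^{\theta_{j+1}}(m)\ge s)\ge3/4$, and the induction continues with no accumulation of error.

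Thus (8) holds for $j=Q$. Applying (7) with $X_a=L_a^{\theta_Q^+}(\ell)$ and $Y_a=L_a^{\theta_1}(m)$ gives $\pi_0\ge1/8$.

*Step 3: averaging over the seed.* Let $j(\omega)$ be the smallest $j\ge0$ with $\pi_j\ge1/16$. Let $f$ be the fraction of arms other than $A$ that win against $A$ in the comparison defining $\pi_{j(\omega)}$. Then $f\in[0,1]$ and $\mathrm E[f\mid\omega]\ge1/16$, so $\Pr(f\ge1/32\mid\omega)\ge1/32$.

When $f\ge1/32$, at least $(K-1)/32\ge K/64$ arms win. By Lemma 3, in the corresponding instance the arms other than $A$ receive at least $\ell K/64\ge T/128$ rounds if $j(\omega)=0$, and at least $mK/64$ rounds otherwise.

If $\Pr(j(\omega)=0)\ge1/2$, averaging over $A$ yields an arm for (a). Otherwise, since $j(\omega)$ takes at most $\min\{M,Q\}$ nonzero values, one of them has probability at least $1/(2\min\{M,Q\})$. Averaging over $A$ then yields (b). □

**Theorem 2** *Let $W\in(\epsilon,1]$ and let $Q\ge2$ be an integer. For every policy in $\Pi_M$, there is an instance on which*
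$$\Pr\Big(\mathrm{Reg}^1_\epsilon(T)\ge\frac{(W-\epsilon)T}{128}\Big)\ge\frac1{64}, \tag{9}$$
*or an instance on which*
$$\Pr\Big(\mathrm{Reg}^2(T)\ge2^{-12}\min\Big\{\frac{KQ}{W^2},\frac TQ\Big\}\Big)\ge\frac1{64\min\{M,Q\}}. \tag{10}$$

**Proof** Apply Lemma 4 with
$$\theta_j=\Big(W\frac{Q-j}{Q-1},\frac{j-1}Q\Big),\qquad\theta_j^+=\theta_j+\Big(0,\frac1Q\Big),\qquad m=\min\Big\{\ell,\Big\lceil\frac{Q^2}{64W^2}\Big\rceil\Big\}.$$
Condition (6) holds because $\sqrt{m-1}\le Q/(8W)$ and $W/(Q-1)\le2W/Q$.

In case (a), arm $a$ has mean $(W,0)$ and the others have mean $(0,1)$, which gives (9). In case (b), all arms tie in objective 1, and every arm other than $a$ has gap $1/Q$ in objective 2. Since $mK\ge\min\{T/2,KQ^2/(64W^2)\}$, we obtain (10). □

The high probability bound of ALEX is logarithmic in $1/\delta$. For index policies, the polynomial dependence in (4) is unavoidable.

**Corollary 1** *Let $0<\epsilon\le1/2$, $T\ge K/\epsilon^2$ and $\delta\le1/256$. Suppose that a policy in $\Pi_\infty$ satisfies $\Pr(\mathrm{Reg}^1_\epsilon(T)\ge\epsilon T/128)<1/64$ on every instance. Then on some instance, with probability at least $2\delta$,*
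$$\mathrm{Reg}^2(T)\gtrsim\min\Big\{\frac K{\delta\epsilon^2},\frac{\sqrt{KT}}\epsilon\Big\}.$$

**Proof** Use Theorem 2 with $W=2\epsilon$ and $Q=\lfloor\min\{1/(128\delta),W\sqrt{T/K}\}\rfloor\ge2$. The assumption excludes (9), and the minimum in (10) equals $KQ/W^2$. □

### 5.3. Minimax regret of index policies

To remove the logarithm when $M=1$, we use MOSS, which belongs to $\Pi_1$. For 1-sub-Gaussian scalar rewards with means in $[0,1]$, its expected regret is at most $39\sqrt{KT}+K$ [15, Theorem 9.1].

Given $d$ objectives with rewards $r^i$ and means $\mu^i_a\in[0,1]$, and a weight $w\le1/2$, run MOSS on $\frac12\sum_iw^{i-1}r^i$. The coefficients sum to at most one, so this reward meets the conditions above. With $z_a=\sum_iw^{i-1}\mu_a^i$, we get
$$\mathrm E\sum_{t=1}^T\big(\max_bz_b-z_{a(t)}\big)\le80\sqrt{KT}. \tag{11}$$

**Theorem 3** *Let $T\ge16K$, $\epsilon\in[0,1/2]$ and $M\in\{1,2,\dots,\infty\}$. Put*
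$$\epsilon_M=\max\Big\{\epsilon,\ \Big(\frac KT\Big)^{1/3},\ \frac1{\sqrt M}\Big(\frac KT\Big)^{1/4}\Big\},\qquad\Phi_M=\sqrt{KT}+\frac K{\epsilon_M^2}+\frac{\sqrt{KT}}{M\epsilon_M}.$$
*Then $\Phi_M\lesssim R_M(\epsilon)\lesssim\Phi_M\log T$. Moreover, with absolute constants,*
$$R_1(\epsilon)=\Theta\big(\min\{\sqrt{KT}/\epsilon,\ K^{1/4}T^{3/4}\}\big).$$

**Proof** We have $\epsilon_M\le1/2$ and
$$\epsilon_MT\ge\max\Big\{\frac K{\epsilon_M^2},\frac{\sqrt{KT}}{M\epsilon_M}\Big\},\quad\text{with equality if }\epsilon_M>\epsilon. \tag{12}$$
In particular, $(\epsilon_M-\epsilon)T\le\Phi_M$.

*Upper bounds.* Theorem 1 with $w=\epsilon_M/2$ and $\delta=1/T$ gives $R_M(\epsilon)\lesssim\Phi_M\log T$.

For $M=1$, use (11) with $d=2$ and $w=\epsilon_1$. Both $x_*-x_a-w$ and $wg_a$ are at most $\max_bz_b-z_a$. The two expected regrets are therefore at most $(\epsilon_1-\epsilon)T+80\sqrt{KT}$ and $80\sqrt{KT}/\epsilon_1$. Hence $R_1(\epsilon)\lesssim\Phi_1$. Since $\epsilon_1=\max\{\epsilon,(K/T)^{1/4}\}$, $\Phi_1$ has the stated order.

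*Lower bound.* When all arms tie in objective 1, the scalar Gaussian lower bound $\sqrt{(K-1)T}/27$ [15, Theorem 15.2] applies to objective 2.

For the other terms, use Theorem 2 with $W=2\epsilon_M$ and $Q=\lceil W\sqrt{T/K}\rceil$. Then $2\le W\sqrt{T/K}\le Q\le2W\sqrt{T/K}$. If (9) holds, the expected regret is $\gtrsim\epsilon_MT$, and (12) finishes the proof. If (10) holds, it is
$$\gtrsim\frac{\sqrt{KT}}{W\min\{M,Q\}}\gtrsim\frac{\sqrt{KT}}{MW}+\frac K{W^2}.\qquad\square$$

ALEX run with tolerance $\epsilon_\infty$ has regret $\tilde O(\Phi_\infty)$ by [1, Theorem 2]. Thus STRIP with a continuous seed matches this bound in expectation.

Without a seed, the gap widens with every additional objective. The *priority-based regret* of [6] charges an arm only in the first objective $i$ where it differs from $a_*$, by the amount $\mu_*^i-\mu_a^i$.

**Theorem 4** *For $d\ge2$ objectives with means in $[0,1]^d$, the minimax value over $\Pi_1$ of the largest expected priority-based regret is $\Theta(K^{1/(2d)}T^{1-1/(2d)})$. The constants do not depend on $d$.*

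**Proof** Put $w=(K/T)^{1/(2d)}$, so that the claimed order is $wT$. If $w>1/2$, the upper bound is trivial. Otherwise, an arm charged $\Delta$ in objective $i$ satisfies $z_{a_*}-z_a\ge w^{i-1}(\Delta-2w)$. By (11), each expected regret is at most $2wT+80\sqrt{KT}/w^{d-1}=82wT$.

For the lower bound, let $q=\lceil(8\sqrt{T/K})^{1/d}\rceil$, so that $2\le q\le6/w$. List $\{0,1/q,\dots,1\}^{d-1}$ in increasing lexicographic order as $p_0,\dots,p_Q$, where $Q\ge q^{d-1}\ge2$. Set
$$\theta_j=\Big(\frac{Q-j}{q(Q-1)},p_{j-1}\Big),\qquad\theta_j^+=\Big(\frac{Q-j}{q(Q-1)},p_j\Big).$$
Then $\|\theta_j^+-\theta_{j+1}\|_2\le2/q^d\le\frac14\sqrt{K/T}$, so Lemma 4 applies with $m=\ell$. In both of its cases, arm $a$ is optimal and all other arms are charged $1/q$ in the same objective. The expected regret in that objective is at least $T/(2^{13}q)\gtrsim wT$. □

**Remark 1** The lower bounds need idle arms to keep their indices, because a common clock lets the arms signal to each other. To see this, select each arm $n=\lceil128\Lambda/\epsilon^2\rceil$ times and freeze $\hat x_a$. For the next $K$ rounds, use the index $\hat x_a+\frac\epsilon2\mathbf 1\{N_a=n\}$. Afterwards, use $u_a$ if $N_a>n$ and $-\infty$ otherwise.

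On $G$, the arms selected in those $K$ rounds include $a_*$ and are all within $\epsilon$ of $x_*$. This reproduces the screening step of ALEX and its regret bound.

## 6. Priority lists for multirate multichannel communication

We now show that ranking has a price even when the learner is unrestricted. In the application of [1], arms are rate–channel pairs. Suppose that the usable pairs vary over time, and that the radio stores a list and takes the first usable pair on it.

Call an ordering of the arms *$(\epsilon,\eta)$-valid* if, in every nonempty subset, the first listed arm is at most $\epsilon$ below the subset's lexicographic optimum in objective 1 and at most $\eta$ below it in objective 2. Considering subsets of size two shows that validity is equivalent to
$$a\text{ precedes }b\text{ and }x_b\ge x_a\quad\Longrightarrow\quad x_b\le x_a+\epsilon\ \text{ and }\ y_b\le y_a+\eta. \tag{13}$$

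Without the list requirement, $\tilde O(K/\epsilon^2+K/\eta^2)$ samples serve all subsets at once. Estimate all means to accuracy $\min\{\epsilon/4,\eta/2\}$. In any subset, maximize $\hat y_a$ among the arms within $\epsilon/2$ of its largest $\hat x_a$. Any further cost is therefore due to making the choices consistent with one order.

**Theorem 5** *Let $K\ge3$, $0<\epsilon\le1/6$, $0<\eta\le1/4$ and $0<\delta\le1/32$. Put*
$$H=\frac K{\eta^2}+\frac K{\epsilon^2}\min\Big\{K,\frac1\eta\Big\}.$$
*Some learner returns a valid list with probability at least $1-\delta$ on every instance, using $O(H\log\frac K{\epsilon\eta\delta}\log\frac1\delta)$ samples. Every learner with this success guarantee uses $\Omega(H)$ samples in expectation on some instance.*

**Proof** *Upper bound.* Use the notation of Section 4 with $w=\epsilon/3$ and $c(n)=\sqrt{(2/n)\log(16Kn^2/\delta)}$. By a union bound, all confidence intervals hold for all $n$ with probability at least $1-\delta/2$. We work on this event. First sample each arm until $c\le\eta/2$, and store its estimate of $y_a$ as $\tilde y_a$.

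A *trial* draws a fresh uniform $\omega\in[0,1)$. For each arm, it reads the reward sequence from the beginning, taking new samples when needed. It stops reading when $[v_a-3c,v_a]$ lies in one strip or $3c\le w\eta$. A completed trial lists the arms by decreasing $S(v_a)$, and within a strip by decreasing $\tilde y_a$.

This list is valid. Let $a$ precede $b$ with $x_b\ge x_a$. Both stopping conditions imply $3c\le w$, so $z_b\le v_b<v_a+w\le z_a+2w$. Hence $x_b\le x_a+3w=x_a+\epsilon$.

If $S(v_a)=S(v_b)$, then $\tilde y_a\ge\tilde y_b$, so $y_b\le y_a+\eta$. Otherwise $S(v_a)>S(z_b)$. The first stopping condition for $a$ then gives $z_b<z_a$, and the second gives $z_b<v_a\le z_a+w\eta$. In both cases $w(y_b-y_a)\le z_b-z_a\le w\eta$. This proves (13).

To bound the cost, let $D_a$ be the distance from $z_a/w+\omega$ to the nearest integer. It is uniform on $[0,1/2]$. Arm $a$ has stopped once $3c<w\max\{\eta,D_a\}$, which takes
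$$O\Big(\frac{\Lambda'}{w^2\max\{\eta,D_a\}^2}\Big)\ \text{samples},\qquad\Lambda'=\log\frac K{\epsilon\eta\delta}.$$
Let $\rho=\max\{\eta,1/(8K)\}$. With probability at least $3/4$, all $D_a\ge1/(8K)$, and then $\max\{\eta,D_a\}=\max\{\rho,D_a\}$. Also $\mathrm E[\max\{\rho,D_a\}^{-2}]\le4/\rho$, so Markov's inequality gives $\sum_a\max\{\rho,D_a\}^{-2}\le16K/\rho$ with probability at least $3/4$.

A trial therefore finishes within a fixed budget $O(K\Lambda'/(w^2\rho))$ with probability at least $1/2$. Run $\lceil\log_2(2/\delta)\rceil$ trials, abort each at this budget, and return any completed list.

*Lower bound.* Give the arms independent fair bits $\sigma_a$, where flipping $\sigma_a$ moves the Gaussian mean of arm $a$ by distance $h$. Let $\tau_a$ be the number of samples of arm $a$ and $\tau=\sum_a\tau_a$. We may assume $\mathrm E\tau<\infty$.

The likelihood factorizes over arms, so the bits remain independent given the final transcript, including the learner's randomness. Let $P_a$ be the posterior probability that $\sigma_a=1$. Call $a$ *resolved* if $P_a\notin[1/4,3/4]$.

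Fix the other bits, and let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript under $\sigma_a=0,1$. The divergence decomposition at a stopping time [16] gives $\mathrm{KL}(\mathbb P_i\|\mathbb P_{1-i})=h^2\mathrm E_i[\tau_a]/2$. By convexity, the conditional mutual information between $\sigma_a$ and the transcript is at most a quarter of the sum of these two divergences. Since the bits are independent, the unconditional mutual information is at most $h^2\mathrm E[\tau_a]/4$. By Pinsker's inequality it is at least $2\mathrm E(P_a-\frac12)^2\ge\frac18\Pr(a\text{ is resolved})$. Thus
$$\mathrm E[\text{number of resolved arms}]\le2h^2\,\mathrm E\tau. \tag{14}$$

Suppose there are $k$ disjoint groups of arms with the following property: for every list, each group contains two arms for which some value of their two bits makes the list invalid. If fewer than $k$ arms are resolved, some group has no resolved arm, and the posterior probability of error is at least $1/16$. As $\delta\le1/32$, at least $k$ arms must be resolved with probability at least $1/2$. By (14),
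$$\mathrm E\tau\ge\frac k{4h^2}. \tag{15}$$
We apply this twice, giving leftover arms the fixed mean $(0,0)$.

First, take $\lfloor K/2\rfloor$ pairs with means $(0,2\eta\sigma_a)$. A list is invalid if the earlier arm of a pair has bit 0 and the later has bit 1. Hence $\mathrm E\tau\gtrsim K/\eta^2$.

Second, let $Q=\min\{K,\lceil1/\eta\rceil-1\}\ge3$ and $h=2\epsilon/(Q-2)\le6\epsilon/Q$. Take $\lfloor K/Q\rfloor$ groups of $Q$ arms. The $j$th arm of a group, with its own bit $\sigma$, has mean
$$\big((Q-j+\sigma)h,\ j/Q\big)\in[0,1]^2 .$$
If the last arm of a group precedes the first, (13) fails for all bits, because their first means differ by at least $2\epsilon$. Otherwise, some $j$th arm precedes the $(j+1)$th. When their bits are 0 and 1, they tie in objective 1 and the later arm is better by $1/Q>\eta$ in objective 2, so (13) fails again.

Now (15) gives $\mathrm E\tau\ge KQ/(288\epsilon^2)$, and $Q\ge\min\{K,1/(2\eta)\}$. Each of the two bounds holds on average over the bits, and hence on some instance. The larger is $\Omega(H)$. □

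## 7. Conclusion

We determined what is lost when approximate lexicographic optimality is pursued by ranking. Indices that share nothing are polynomially worse than ALEX, and none improves on a linear scalarization by more than a constant factor in the worst case. Randomly shifted, tilted strips remove this loss in expectation and use their seed optimally up to a logarithmic factor. At high confidence the loss returns, and for priority lists it affects every learner. The effect of a common seed with three or more objectives remains open.

## References

[1] Tekin C. The biobjective multiarmed bandit: learning approximate lexicographic optimal allocations. Turk J Elec Eng & Comp Sci 2019; 27: 1065-1080.

[2] Gittins JC. Bandit processes and dynamic allocation indices. J R Stat Soc B 1979; 41: 148-177.

[3] Abbasi-Yadkori Y, Pál D, Szepesvári C. Improved algorithms for linear stochastic bandits. In: Advances in Neural Information Processing Systems; 2011. pp. 2312-2320.

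[4] Audibert JY, Bubeck S. Minimax policies for adversarial and stochastic bandits. In: Conference on Learning Theory; 2009.

[5] Tekin C, Turgay E. Multi-objective contextual multi-armed bandit with a dominant objective. IEEE Trans Signal Process 2018; 66: 3799-3813.

[6] Hüyük A, Tekin C. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. Mach Learn 2021; 110: 1233-1266.

[7] Xue B, Wan Y, Lu Z, Zhang Q. Beyond the lower bound: bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025.

[8] Xue B, Cheng J, Jing H, Li H, Qiu S. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

[9] Drugan MM, Nowé A. Designing multi-objective multi-armed bandits algorithms: a study. In: International Joint Conference on Neural Networks; 2013. pp. 1-8.

[10] Gore A, Kalyanakrishnan S. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

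[11] Tversky A. Intransitivity of preferences. Psychol Rev 1969; 76: 31-48.

[12] Weber R. On the Gittins index for multiarmed bandits. Ann Appl Probab 1992; 2: 1024-1033.

[13] Hochbaum DS, Maass W. Approximation schemes for covering and packing problems in image processing and VLSI. J ACM 1985; 32: 130-136.

[14] Impagliazzo R, Lei R, Pitassi T, Sorrell J. Reproducibility in learning. In: ACM Symposium on Theory of Computing; 2022.

[15] Lattimore T, Szepesvári C. Bandit Algorithms. Cambridge, UK: Cambridge University Press, 2020.

[16] Kaufmann E, Cappé O, Garivier A. On the complexity of best-arm identification in multi-armed bandit models. J Mach Learn Res 2016; 17: 1-42.
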